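\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suc}{\operatorname{suc}}
\newcommand{\lastt}{\operatorname{last}}
\newcommand{\dfs}{\operatorname{dfs}}

\title{Sibling-Linked Centroid Search for Exact Incremental BPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact incremental tokenizer for byte-pair encoding (BPE) reports the last token of a text each time a byte is appended.  Verma and Ying proved that $O(\log t)$ worst-case time per byte is enough, where $t$ is the maximum token length.  They nest weight-balanced search trees inside Jiang and Gong's centroid search and show that the costs of the inner searches telescope.  We give a proof with no inner search.  When each candidate token is linked to its first child and its next sibling, the answer can still be read off the end of a root path, and membership in that path can still be tested in constant time.  The new tree is binary, so plain centroid search takes $O(\log t)$ time.  We also prove the theorem for Verma and Ying's own data structure, by a direct count that gives at most $2\lfloor\log_2t\rfloor$ probes per byte.
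\end{abstract}

\section{Introduction}

Byte-pair encoding (BPE)~\citep{sennrich2016} turns a string into tokens by running through a fixed list of merge rules.  Appending one byte can change tokens that came before it, so a system whose text keeps growing cannot just tokenize each addition separately.  It is enough, however, to know the last token of every prefix, since the other tokens can then be read off backwards~\citep{berglund2023}.  An \emph{exact incremental} tokenizer computes these last tokens as the bytes arrive.

\citet{jiang2026} reduce each update to finding the end of a root path in a tree of at most $t$ candidates, where $t$ is the length of the longest token.  Their centroid search has $O(\log t)$ steps, but a step may need a binary search among the children of a node, which makes the total $O(\log^2t)$.  \citet[Thm.~1]{verma2026} reach $O(\log t)$ by replacing that binary search with a weight-balanced tree.  They bound each successful inner search by the logarithm of a ratio of weights, telescope these bounds, and treat a failed search separately.

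The inner search is needed only because a node can have many children.  We therefore change the tree and leave the search alone.  Imagine walking down the candidate tree and scanning the children of each node in order until the right one appears.  In the first-child, next-sibling form of the tree, this walk is a single root path (Figure~\ref{fig:example}).  Whether it visits a given node can be decided in constant time, without walking.  Centroid search thus finds its end at constant cost per step.  We give two independent arguments:
\begin{itemize}
\item a proof of the $O(\log t)$ bound, with unchanged output and asymptotic memory, that uses no weights, no inner search and no amortization over steps (Section~\ref{sec:method});
\item a direct proof of Verma and Ying's theorem exactly as they state it, for their weighted search, that needs no cost bound for an individual inner search (Section~\ref{sec:weighted}).
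\end{itemize}

\paragraph{Related work.}
The closest work is that of \citet{verma2026}.  The $O(\log t)$ bound is theirs, and we know of no other proof of it.  We use none of their lemmas.  \citet{dalirrooyfard2026} use incremental BPE inside a full online tokenization pipeline, and note that this bound saves them a factor of $\log t$.  \citet{mamouras2026} and \citet{nidhogg2026} study the different question of when a streamed token becomes final.

\section{Background: the last token as the end of a path}
\label{sec:background}

\paragraph{Dictionaries and model.}
BPE starts from single bytes and makes one left-to-right pass for each rule $(a,b)\to ab$, in the order of the list, merging non-overlapping occurrences of the pair.  For $v=ab$ we write $\pre(v)=a$ and $\suc(v)=b$.  As in both earlier papers, the dictionary is \emph{normalized}: each token longer than a byte comes from exactly one rule, the operands of a rule exist before it, and each token, read as a string, tokenizes to itself.  We write $\lastt(s)$ for the last token of a nonempty string $s$.  An update must compute $\lastt(s)$ for the current text $s$, given the stored values for all shorter prefixes.  The model is a word RAM, and $O(\log t)$ means $O(1+\log t)$.

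\paragraph{Candidates.}
The \emph{candidates} are the tokens that are suffixes of $s$.  There are at most $t$ of them.  With $\suc(v)$ as the parent of $v$, they form a tree $T$ whose root is the last byte of $s$.  This tree depends only on the longest candidate, so it is prepared in advance, once per token, and one transition of an Aho--Corasick automaton~\citep{aho1975} selects it in $O(1)$ time.

Jiang and Gong number the tokens and assign an interval $I(v)=[L(v),R(v))$ to each token longer than a byte.  For a node $u$ that has children in $T$, let $x(u)$ be the number of the stored last token of the text before $u$.  A candidate $v$ is \emph{valid} if it is the root or $x(\suc(v))\in I(v)$.  This test takes $O(1)$ time.  We start from the same three facts as Verma and Ying.  The first two are due to \citet[Thm.~4.2 and Sec.~4.3]{jiang2026}, and Appendix~\ref{app:framework} proves them for completeness.

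\begin{itemize}
\item[\textbf{F1}] \textbf{Valid path.}  A candidate is valid exactly when it lies on the path in $T$ from the root to $\lastt(s)$.
\item[\textbf{F2}] \textbf{Disjoint siblings.}  The intervals of the children of a node are nonempty and pairwise disjoint.  We always list children in increasing order of their intervals.
\item[\textbf{F3}] \textbf{Centroid search.}  In any rooted tree with at most $t$ nodes, the end $z$ of a root path $P$ can be found in at most $\lfloor\log_2t\rfloor+1$ steps.  Each step asks whether one node is on $P$ and, if so, which of its children is, if any.
\end{itemize}

For F3, keep a connected \emph{component} $C$ that contains $z$, initially the whole tree.  Its \emph{centroid} $u$ is the deepest node whose subtree within $C$ has more than $|C|/2$ nodes.  Deleting $u$ leaves connected \emph{pieces} of at most $|C|/2$ nodes each~\citep{jordan1869}.  If $u\notin P$, then $z$ is in the piece of $u$'s parent.  If a child of $u$ is on $P$, then $z$ is in the piece of that child.  Otherwise $z=u$.  So each step halves $C$ or ends the search.  The decomposition does not depend on $P$ and is precomputed.  Every node is the centroid of exactly one component, and its record links to the records of the pieces.

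Jiang and Gong apply F3 to the valid path in $T$.  At a valid centroid $u$, they find the child whose interval contains $x(u)$ by binary search.  This is the \emph{branch search}, and reading one interval in it is a \emph{probe}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  cand/.style={circle, draw, font=\small, inner sep=0pt, minimum size=13pt},
  on/.style={cand, fill=black!15},
  offpath/.style={->, draw=black!50, line width=0.5pt},
  onpath/.style={->, line width=1.2pt}
]
  \node[font=\small] at (2,0.7) {(a) Valid nodes in $T$};
  \node[on]   (a1) at (2,0)  {1};
  \node[cand] (a2) at (0,-1) {2};
  \node[on]   (a3) at (2,-1) {3};
  \node[cand] (a4) at (4,-1) {4};
  \node[cand] (a5) at (0,-2) {5};
  \node[cand] (a6) at (1,-2) {6};
  \node[cand] (a7) at (2,-2) {7};
  \node[cand] (a8) at (3,-2) {8};
  \draw[onpath] (a1) -- (a3);
  \foreach \p/\q in {1/2,1/4,2/5,3/6,3/7,3/8} \draw[offpath] (a\p) -- (a\q);
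  \begin{scope}[xshift=6.5cm]
  \node[font=\small] at (2,0.7) {(b) Marked nodes in $B$};
  \node[on]   (b1) at (2,0)  {1};
  \node[on]   (b2) at (0,-1) {2};
  \node[on]   (b3) at (2,-1) {3};
  \node[cand] (b4) at (4,-1) {4};
  \node[cand] (b5) at (0,-2) {5};
  \node[on]   (b6) at (1,-2) {6};
  \node[on]   (b7) at (2,-2) {7};
  \node[cand] (b8) at (3,-2) {8};
  \foreach \p/\q in {1/2,2/3,3/6,6/7} \draw[onpath] (b\p) -- (b\q);
  \foreach \p/\q in {3/4,2/5,7/8} \draw[offpath] (b\p) -- (b\q);
  \end{scope}
\end{tikzpicture}
\caption{A schematic update in which $x(1)\in I(3)$ and $x(3)$ falls between $I(7)$ and $I(8)$.  (a)~The answer is node 3.  (b)~The same nodes, each linked to its first child and next sibling.  The marked path ends at the invalid node 7, so the search returns $\suc(7)=3$.}
\label{fig:example}
\end{figure}

\section{Sibling-linked centroid search}
\label{sec:method}

Let $B$ be the binary tree with the same nodes and root as $T$, in which the children of $v$ are its first child and its next sibling in $T$, where these exist.  Call a candidate $v$ \emph{marked} if it is the root, or if
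\[
  \suc(v)\text{ is valid}\qquad\text{and}\qquad L(v)\le x(\suc(v)).
\]
Marks are not stored.  Any one of them can be computed in $O(1)$ time, by a validity test and a comparison.

\begin{lemma}[Marked path]
\label{lem:marked}
The marked candidates form a root path in $B$.  If $z$ is its end, then $\lastt(s)=z$ when $z$ is valid, and $\lastt(s)=\suc(z)$ otherwise.
\end{lemma}
\begin{proof}
Let $u_0,\dots,u_k=\lastt(s)$ be the valid path (F1).  Only these nodes have marked children in $T$.  The marked children of $u_i$ are an initial run of its list of children, so in $B$ they form a path hanging from $u_i$.  For $i<k$ this run ends at $u_{i+1}$, because $I(u_{i+1})$ contains $x(u_i)$ and all later intervals lie to its right (F2).  Hence $u_0$ and the runs join into one path.  If the last run is empty, this path ends at the valid node $u_k$.  Otherwise it ends at a child of $u_k$ in $T$, which is invalid.
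\end{proof}

\begin{theorem}[$O(\log t)$ updates]
\label{thm:main}
With centroid search on $B$ in place of $T$, the algorithm of \citet{jiang2026} returns the same token after every byte, in $O(\log t)$ worst-case time per byte and $O(n\log t)$ for $n$ bytes.  The search tables take $O(1)$ words per node of each candidate tree, as the original ones do.
\end{theorem}
\begin{proof}
Apply F3 to the marked path in $B$.  Each of the at most $\lfloor\log_2t\rfloor+1$ steps computes the marks of a centroid and its at most two children, which takes $O(1)$ time.  By Lemma~\ref{lem:marked}, one more validity test gives $\lastt(s)$.  The record of a centroid holds at most three tokens and three links to pieces.
\end{proof}

\paragraph{What is new.}
The first-child, next-sibling form of a tree is standard~\citep[Sec.~2.3.2]{knuth1997}, and so is reducing degrees before cutting a tree into balanced parts~\citep{frederickson1985}.  Reducing degrees does not by itself speed up a search, since one must also be able to test the new path.  Our observation is that the order of the sibling intervals supplies this test.

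\paragraph{The hard dictionaries.}
\citet[Sec.~4]{verma2026} build dictionaries on which the original search makes $\Theta(\log^2t)$ probes.  In the candidate tree of the slow update, every child other than a last child is a leaf.  No node has both a first child and a next sibling, so $B$ is a path, and our search becomes one ordinary binary search.

\section{A direct count for component-weighted search}
\label{sec:weighted}

Verma and Ying state their theorem for a particular branch search, which we now analyze.  At a valid centroid $u$ of a component $C$ of $T$, list the children of $u$ in $C$ and weight each by the size of its piece.  The \emph{pivot} of a list is the first entry at which the running weight reaches half of the total.  Thus the entries on either side of it carry at most half of the weight.  \emph{Component-weighted} search probes the pivot's interval and returns the pivot if the interval contains $x(u)$.  Otherwise it repeats on the sublist on the side of $x(u)$, and it fails when the list is empty.  Each interval stores links to the pivots of its two sublists, so a probe takes $O(1)$ time.

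\begin{theorem}[Verma and Ying's theorem, with an explicit count]
\label{thm:weighted}
If its branch searches are component-weighted, the algorithm of \citet{jiang2026} returns the same token after every byte and makes at most $2\lfloor\log_2t\rfloor$ probes per byte.  It takes $O(\log t)$ worst-case time per byte and $O(n\log t)$ for $n$ bytes, with $O(1)$ extra words per stored interval.
\end{theorem}
\begin{proof}
The intervals are sorted and disjoint, so no probe discards one that contains $x(u)$.  Every step therefore decides as it did with binary search.  The extra words are the two links.

Call a candidate \emph{live} if it is in the current component or, while a branch search is running, in one of the pieces still on the list.  During an update the live set starts with at most $t$ nodes, never grows, and is nonempty at every probe.  A probe that is not the first of its step finds at most half as many live nodes as the probe before it, by the choice of pivot.  So the whole update has at most $\lfloor\log_2t\rfloor$ such probes.  A step has a first probe only if $|C|\ge2$, and $|C|$ halves from step to step, so there are also at most $\lfloor\log_2t\rfloor$ first probes.  All other work takes $O(1)$ time per step.
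\end{proof}

\paragraph{Where the count comes from.}
Charging each unsuccessful comparison to a halving of one global set is the classical analysis of balanced ternary search trees, which goes back to Bentley and Saxe~\citep[see][]{bentley1997}.  Verma and Ying also give halving as the intuition for their weights.  Counting over the whole update turns that intuition into the proof.  Their local cost lemma, the telescoping sum and the separate case for a failed search all drop out.

\section{Conclusion}

Exact incremental BPE reduces to finding the end of a root path in a binary tree with at most $t$ nodes and a constant-time membership test.  The $O(\log t)$ bound is then just the depth of a centroid decomposition.  For component-weighted search, the same bound follows from counting how often the live candidates can be halved.  We have not implemented the sibling-linked search and make no claim about its speed on ordinary text.  Neither argument settles Verma and Ying's question of whether an update can take $o(\log t)$ time.

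\appendix

\section{The inherited facts}
\label{app:framework}

F1 and F2 are published results of \citet{jiang2026}, which Verma and Ying cite without proof.  We include proofs only to keep this paper self-contained.  They follow Jiang and Gong's view of a merge as the removal of a boundary.

\paragraph{Numbers and intervals.}
The \emph{rank} of a token is the position of its rule in the list, or $0$ for a byte.  With $\suc(v)$ as the parent of $v$, all tokens form a forest in which ranks increase downwards.  Let $\dfs$ number this forest in preorder, taking children in decreasing order of rank.  For $v$ of rank $r\ge1$, let $I(v)$ consist of the number of $\pre(v)$ and the numbers in the subtrees of those children of $\pre(v)$ whose rank exceeds $r$.  These children are visited first, so $I(v)$ is a nonempty interval.

For a nonempty string $p$, let $\lastt_r(p)$ be its last token after $r$ passes.  A pass either keeps the last token or replaces it by one of its children in the forest.  So $\lastt_r(p)$ is the deepest ancestor of $\lastt(p)$ of rank at most $r$, where a node counts as its own ancestor.  For $v$ of rank $r\ge1$, this gives
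\begin{align}
  v\text{ is an ancestor of }\lastt(p)&\iff\lastt_r(p)=v,\label{eq:anc}\\
  \dfs(\lastt(p))\in I(v)&\iff\lastt_r(p)=\pre(v).\label{eq:int}
\end{align}

\paragraph{Boundaries.}
A removed boundary never returns, and a pass that does not merge across a boundary treats each side as it would treat that side alone.  Hence, for as long as a boundary survives, the two sides are tokenized independently.

\paragraph{F1: valid path.}
The claim is clear for the root.  Let $v$ be a candidate of rank $r\ge1$, write $s=qv$, and put $p=q\,\pre(v)$.  By \eqref{eq:anc} and \eqref{eq:int}, we must show that $\lastt_r(s)=v$ exactly when $\lastt_r(p)=\pre(v)$.  By normalization, each of $v$ and $\pre(v)$, tokenized alone, is a single token after $r$ passes.  If $q$ is empty, both conditions therefore hold.  Otherwise they say that the boundary after $q$ survives $r$ passes in $s$ and in $p$, respectively.

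Suppose that this boundary has survived $j<r$ passes in both strings.  The suffix $v$ of $s$ has then been tokenized as if alone.  It still has the boundary between $\pre(v)$ and $\suc(v)$, which in $v$ alone is removed only by pass $r$.  Hence the current tokens of $s$ begin with exactly the current tokens of $p$.  Whether a left-to-right pass removes the boundary after $q$ depends only on the tokens up to and including the first one after that boundary, and these agree in $s$ and $p$.  So pass $j+1$ removes it in both strings or in neither.  Induction on $j$ completes the proof.\qed

\paragraph{F2: disjoint siblings.}
Suppose that $\suc(v)=\suc(v')=u$ and that some token $y$ has $\dfs(y)\in I(v)\cap I(v')$.  Then $\pre(v)$ and $\pre(v')$ are ancestors of $y$, and hence suffixes of it.  So $v$ and $v'$ are candidates for the text $yu$, and both are valid because $\lastt(y)=y$.  By F1 they lie on one root path.  Since they have the same parent, $v=v'$.\qed

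\end{document}
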